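\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title{Quantization Errors of fGn and fBm Signals:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This Letter considers discrete-time (ARFIMA) fGn and fBm signals with
any Hurst exponent in $(0,1)$, and a uniform quantizer without
overload in a sigma-delta loop. We give a short proof that, at every
step size, the error becomes uniformly distributed as time grows, and
that for fBm it also becomes white. The only estimate in this proof is
one Cauchy--Schwarz inequality. When the step size tends to zero, the
errors of both signals become white and uncorrelated with the input,
with or without the loop.
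\end{abstract}

\section{Introduction}
\label{sec:1}

Fractional Gaussian noise (fGn) and fractional Brownian motion (fBm)
are standard models for data with long memory \cite{MvN}. Such data
are recorded with finite precision, which can affect estimates of the
Hurst exponent $H$ \cite{LaSpada}. It is therefore useful to know when
the quantization error may be modeled as white noise.

Li, Li, Chen and Zhang \cite{LLCZ} addressed this question for
discrete-time signals, using the error of a sigma-delta modulator.
Their two theorems state that, at high resolution, the error is
asymptotically uniform for fGn, and asymptotically uniform and white
for fBm. Their argument separates the cases $H<\frac12$, $H=\frac12$
and $H>\frac12$. It relies on two results of Chou and Gray \cite{CG92}
and on properties of hypergeometric series. For $H\ne\frac12$,
whiteness is deduced from the joint uniformity of two error samples,
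which is asserted without a separate proof.

This Letter proves both theorems, including the joint uniformity, for
every step size and for all $H\in(0,1)$ at once. None of the lemmas of
\cite{LLCZ} is used. The idea is to evaluate the transfer function
near $z=1$, so that its coefficients never have to be estimated. The
whole proof is in Section~\ref{sec:3}. Section~\ref{sec:4}, which that
proof does not need, covers the claims that \cite{LLCZ} makes outside
its theorem statements: whiteness for fGn, and absence of correlation
with the signal.

\section{The fGn and fBm Signals in Discrete Time}
\label{sec:2}

We use the model of \cite{LLCZ}, which is built by fractional
summation \cite{GJ,Hosking}. Let $W(0),W(1),\dots$ be independent
$N(0,1)$ variables, let all signals vanish at negative times, and let
$L$ be the lag operator. For real $d$, put
\begin{equation}
\label{eq:X}
X_d(n)=(1-L)^{-d}W(n)=\sum_{j=0}^{n}h_jW(n-j),
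\qquad h_0=1,\quad h_{j+1}=\frac{j+d}{j+1}\,h_j .
\end{equation}
The running sum of $X_d$ is $X_{d+1}$. The fGn and fBm signals with
Hurst exponent $H\in(0,1)$ are, respectively,
\begin{equation}
\label{eq:signals}
W^H=X_{H-\frac12},\qquad B^H=X_{H+\frac12}.
\end{equation}

For a real polynomial $P$, we have
$P(L)X_d(n)=\sum_{j=0}^n a_jW(n-j)$, and hence
\begin{equation}
\label{eq:var}
\Var\bigl(P(L)X_d(n)\bigr)=\sum_{j=0}^{n}a_j^2,
\quad\text{where}\quad
\sum_{j=0}^{\infty}a_jz^j=\frac{P(z)}{(1-z)^{d}}
\quad(|z|<1).
\end{equation}

\section{The Quantization Errors of the fGn and fBm Signals}
\label{sec:3}

The white noise model of quantization goes back to Bennett
\cite{Bennett}, and characteristic functions are the classical tool
for testing it \cite{SS,Gray,WK}. Chou and Gray \cite{CG91,CG92}
applied them to sigma-delta modulators with random inputs, including
inputs with independent increments such as $B^{1/2}$. The reduction of
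uniformity to the divergence of a sum of squares appears in one case
of \cite{LLCZ}. It appears again in the sequel \cite{LCZ} on stable
ARMA inputs, which refers to earlier work for whiteness. We keep this
reduction and simplify the proof of divergence.

Let $\langle y\rangle$ be the fractional part of $y$, and let
$s(y)=\frac12-\langle y\rangle$. For an input $S$ and a step size
$\Delta>0$, the normalized error studied in \cite{LLCZ} is\footnote{We
refer throughout to the arXiv version of \cite{LLCZ}. The sum in
\eqref{eq:e} is its $\theta(n)$ for fGn and its $\delta(n)$ for fBm.
Its Eqs.~(8) and (19) print $1-\frac12\langle\cdot\rangle$ for
$\frac12-\langle\cdot\rangle$. The additional factor $M-1$ in its
Eq.~(5) only rescales $\Delta$, which is arbitrary here.}
\begin{equation}
\label{eq:e}
e(n)=s\left(\sum_{j=0}^{n}\Bigl(\frac{S(j)}{\Delta}+\frac12\Bigr)\right).
\end{equation}
This is the error of the loop that starts from $e(-1)=\frac12$ and
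rounds $S(n)-\Delta e(n-1)$ to the nearest point $q(n)$ of
$\Delta(\mathbb Z+\frac12)$, so that
\begin{equation}
\label{eq:q}
q(n)=S(n)+\Delta\bigl(e(n)-e(n-1)\bigr).
\end{equation}
As in the calculations of \cite{LLCZ}, the quantizer does not overload
and \eqref{eq:e} is applied to the Gaussian signal itself. By
\eqref{eq:signals},
\begin{equation}
\label{eq:form}
e(n)=s\bigl(Y(n)\bigr),\qquad Y(n)=\frac{X_d(n)}{\Delta}+c_n ,
\end{equation}
where $c_n=\frac{n+1}{2}$, and where $d=H+\frac12$ for fGn and
$d=H+\frac32$ for fBm.

\subsection{fGn Signals}
\label{sec:3.1}

Two lemmas serve for both signals. The first is Weyl's criterion
\cite{Weyl} for Gaussian vectors; see \cite[Theorem 2]{FJ} for general
random vectors.

\begin{lemma}
\label{lem:weyl}
Let $Z_n$ be Gaussian vectors in $\mathbb R^m$, with arbitrary means,
such that $\Var(l\cdot Z_n)\to\infty$ for every nonzero
$l\in\mathbb Z^m$. Then $s(Z_n)$, taken coordinatewise, converges in
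distribution to the uniform law on $[-\frac12,\frac12]^m$.
\end{lemma}

\begin{proof}
For every nonzero $l\in\mathbb Z^m$,
\[
\bigl|\E\exp(2\pi\mathrm i\,l\cdot Z_n)\bigr|
=\exp\bigl(-2\pi^2\Var(l\cdot Z_n)\bigr)\longrightarrow0 .
\]
Trigonometric polynomials are uniformly dense in the continuous
functions on $\mathbb R^m/\mathbb Z^m$, so $Z_n$ modulo $1$ converges
in distribution to the uniform law on this torus. The map $s$ is
continuous off a null set, and the claim follows.
\end{proof}

The second lemma supplies the divergence. The inequality in its proof
is the familiar growth bound for functions in the Hardy space $H^2$
\cite{Duren}.

\begin{lemma}
\label{lem:var}
Let $P(z)=(1-z)^{\mu}Q(z)$, where $\mu\ge0$ is an integer and $Q$ is a
real polynomial with $Q(1)\ne0$. If $d>\mu+\frac12$, then
$\Var\bigl(P(L)X_d(n)\bigr)\to\infty$ as $n\to\infty$.
\end{lemma}

\begin{proof}
By \eqref{eq:var}, the variance increases to $\sum_{j\ge0}a_j^2$. For
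$0<r<1$ we have $\sum_{j\ge0}r^{2j}\le(1-r)^{-1}$, so the
Cauchy--Schwarz inequality gives
\[
\sum_{j=0}^{\infty}a_j^2
\;\ge\;(1-r)\Bigl(\sum_{j=0}^{\infty}a_jr^j\Bigr)^2
\;=\;Q(r)^2\,(1-r)^{2\mu+1-2d}.
\]
The right side tends to infinity as $r\uparrow1$.
\end{proof}

\begin{theorem}
\label{thm:fgn}
Let $H\in(0,1)$ and $\Delta>0$. As $n\to\infty$, the error
\eqref{eq:e} of the fGn signal $W^H$ converges in distribution to the
uniform law on $[-\frac12,\frac12]$.
\end{theorem}

\begin{proof}
Here $d=H+\frac12>\frac12$. Lemma~\ref{lem:var} with $P=1$ gives
$\Var Y(n)\to\infty$, so Lemma~\ref{lem:weyl} applies with $m=1$.
\end{proof}

\subsection{fBm Signals}
\label{sec:3.2}

For fBm the exponent $d$ is larger by one. This leaves room for a
simple zero of $P$ at $1$, which is the most that two samples can
produce.

\begin{theorem}
\label{thm:fbm}
Let $H\in(0,1)$ and $\Delta>0$, and let $e$ be the error \eqref{eq:e}
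of the fBm signal $B^H$. For each $k\ge1$, the pair
$\bigl(e(n),e(n+k)\bigr)$ converges in distribution to the uniform law
on $[-\frac12,\frac12]^2$ as $n\to\infty$. In particular, the error is
asymptotically uniform and white: $\E e(n)\to0$ and
\begin{equation}
\label{eq:white}
\lim_{n\to\infty}\E\bigl[e(n)e(n+k)\bigr]=
\begin{cases}
\frac1{12}, & k=0,\\
0, & k\ne0.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Here $d=H+\frac32>\frac32$. For integers $l,l'$, not both zero,
\[
lX_d(n+k)+l'X_d(n)=P(L)X_d(n+k),\qquad P(z)=l+l'z^k .
\]
The numbers $P(1)=l+l'$ and $P'(1)=kl'$ are not both zero, so
Lemma~\ref{lem:var} applies with $\mu\le1$. Hence
$\Var\bigl(lY(n+k)+l'Y(n)\bigr)\to\infty$, and Lemma~\ref{lem:weyl}
with $m=2$ gives the limit law. The moments converge because
$|e|\le\frac12$.
\end{proof}

Averaging \eqref{eq:white} over $n$ gives the time-averaged form of
whiteness in \cite[Eq.~(24)]{LLCZ}. This completes the proof of both
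theorems of \cite{LLCZ}, with no assumption on the resolution.

\section{Some Complementary Results}
\label{sec:4}

We now let $\Delta\to0$ as well. We also allow plain rounding to the
nearest point $q(n)$ of $\Delta\mathbb Z$, whose normalized error is
\begin{equation}
\label{eq:round}
e(n)=\frac{q(n)-S(n)}{\Delta}=s\Bigl(\frac{S(n)}{\Delta}+\frac12\Bigr).
\end{equation}
This is again of the form \eqref{eq:form}, now with $X_d=S$ and
$c_n=\frac12$. At fixed times, the next statement belongs to classical
high-resolution theory \cite{Bennett,SS,JWW}. Lemma~\ref{lem:weyl}
gives it uniformly in time.

\begin{theorem}
\label{thm:high}
Let $S$ be $W^H$ or $B^H$ with $H\in(0,1)$, and let $e$ be given by
\eqref{eq:e} or \eqref{eq:round}. Fix $m$, and let the times
$0\le n_1<\dots<n_m$ depend on $\Delta$ in any way. As $\Delta\to0$,
the vector $\bigl(e(n_1),\dots,e(n_m)\bigr)$ converges in distribution
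to the uniform law on $[-\frac12,\frac12]^m$.
\end{theorem}

\begin{proof}
Given a nonzero $l\in\mathbb Z^m$, let $p$ be the last index with
$l_p\ne0$. Since $h_0=1$, the coefficient of $W(n_p)$ in
$\sum_jl_jY(n_j)$ is $l_p/\Delta$. The variance of this sum is thus at
least $\Delta^{-2}$, and Lemma~\ref{lem:weyl} applies.
\end{proof}

For the correlation with the signal we follow the classical
calculation \cite{SS,WK}. It starts from the series
\begin{equation}
\label{eq:saw}
s(y)=\sum_{l=1}^{\infty}\frac{\sin(2\pi ly)}{\pi l}
\qquad(y\notin\mathbb Z),
\end{equation}
whose partial sums are uniformly bounded. We write $\sd$ for standard
deviation.

\begin{theorem}
\label{thm:signal}
Let $S$ be $W^H$ or $B^H$ with $H\in(0,1)$, and fix $k\in\mathbb Z$.
Then $\Cov\bigl(e(n),S(n+k)\bigr)\to0$ in each of the following
limits:

i) $n\to\infty$ with $\Delta$ fixed, for the error \eqref{eq:e};

ii) $\Delta\to0$, uniformly in $n\ge0$, for the error \eqref{eq:e} or
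\eqref{eq:round}.
\end{theorem}

\begin{proof}
Put $T=S(n+k)$ and $\sigma=\sd Y(n)$. Then $\sigma\to\infty$, by
Lemma~\ref{lem:var} in case i) and because $\sigma\ge1/\Delta$ in case
ii). Dominated convergence and Gaussian integration by parts, applied
to \eqref{eq:saw}, give
\begin{equation}
\label{eq:cross}
\Cov\bigl(e(n),T\bigr)=2\Cov\bigl(Y(n),T\bigr)
\sum_{l=1}^{\infty}\cos(2\pi lc_n)\exp(-2\pi^2l^2\sigma^2).
\end{equation}
The variable $S(n)$ is $X_d(n)$ or $X_d(n)-X_d(n-1)$, and the
variances \eqref{eq:var} are nondecreasing in $n$. So
$\sd S(n)\le2\Delta\sigma$. By \eqref{eq:X}, the coefficients of $S$
satisfy $|h_{j+1}|\le\frac32|h_j|$, whence
\[
\Var S(n+1)\le1+\tfrac94\Var S(n)\le4\Var S(n).
\]
Thus $\sd T\le2^{|k|+1}\Delta\sigma$. The modulus of \eqref{eq:cross}
is therefore at most
$2^{|k|+2}\Delta\sigma^2\sum_{l\ge1}\exp(-2\pi^2l^2\sigma^2)$, which
tends to $0$.
\end{proof}

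The output satisfies $|q(n)-S(n)|\le\Delta$. Replacing $S$ by $q$
therefore changes the covariance with $e$ by at most $\Delta/2$, and
$\sd q(n)\ge\sd S(n)-\Delta$. Also $\Var e(n)\to\frac1{12}$ in both
limits. For $n+k\ge0$, it follows that the correlation coefficient of
$e(n)$ and $q(n+k)$ tends to $0$ in case ii), where $\sd S(n+k)\ge1$,
and for fBm in case i), where $\sd S(n+k)\to\infty$. This is the sense
in which the error is uncorrelated with the output, as claimed at the
end of the proof of \cite[Theorem 2]{LLCZ}. The normalization is
needed: for fBm in case i), \eqref{eq:q} and \eqref{eq:white} give
$\Cov\bigl(e(n),q(n)\bigr)\to\Delta/12$.

Finally, whiteness at a fixed step fails for the error \eqref{eq:e} of
fGn and for the error \eqref{eq:round} of fBm, so these two errors do
require $\Delta\to0$. Both have $Y(n)=B^H(n)/\Delta+c_n$, with
$c=c_{n+1}-c_n$ equal to $\frac12$ and $0$, respectively. If
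$l+l'\ne0$, the variance of $lY(n+1)+l'Y(n)$ diverges by
Lemma~\ref{lem:var}. If $l+l'=0$, this variable equals
$l\bigl(W^H(n+1)/\Delta+c\bigr)$. The coefficients of $W^H$ are
$O(j^{H-3/2})$ by \eqref{eq:X}, so $\Var W^H(n)$ has a finite limit
$v\ge1$. Comparing Fourier coefficients shows that
$\bigl(Y(n),Y(n+1)\bigr)$ converges in distribution, modulo $1$, to
$(U,U+G)$. Here $U$ is uniform on $[0,1]$, and $G\sim N(c,v/\Delta^2)$
is independent of $U$. By \eqref{eq:saw} and Parseval's identity,
\[
\lim_{n\to\infty}\E\bigl[e(n)e(n+1)\bigr]
=\sum_{l=1}^{\infty}\frac{\cos(2\pi lc)}{2\pi^2l^2}
\exp\Bigl(-\frac{2\pi^2l^2v}{\Delta^2}\Bigr).
\]
This sum is positive for $c=0$. For $c=\frac12$ it is negative, being
an alternating series with strictly decreasing terms. Its modulus is
at most $\frac1{12}\exp(-2\pi^2/\Delta^2)$, which is below
$3\times10^{-10}$ at the step $\Delta=1$ used in the simulations of
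\cite{LLCZ}.

\end{document}
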